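\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ctot}{C_{\mathrm{tot}}}

\title{The Sum Capacity of Infinite Bandwidth Gaussian Interference Channels with Feedback and Reciprocal Gains, to Within Polylogarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $m$-user continuous-time white Gaussian interference channel with no bandwidth limit, independent noises, and noiseless feedback from each receiver to its own sender. Let $G=(a_{ij}^2)$ be the matrix of squared channel gains. Without feedback, the sum capacity per unit of total power is half the largest diagonal entry of $G$. We prove that with feedback, for every reciprocal channel ($a_{ij}=a_{ji}$), it is the spectral radius of $G$ up to factors polylogarithmic in $m$. The converse holds for arbitrary gains, and it can be smaller by a factor of order $\sqrt m$ than any bound that allows the senders to see all the outputs. For reciprocal channels with equal individual powers, we determine the sum capacity up to polylogarithmic factors, and likewise the whole capacity region when the row sums of $G$ are comparable. For arbitrary gains and positive powers, we show that feedback enlarges the capacity region if and only if the interference graph has a directed cycle.
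\end{abstract}

\section{Introduction}

When bandwidth is unlimited, the only resource in a white Gaussian channel is energy: a link with unit gain and power $P$ has capacity $P/2$ nats per second, with or without feedback~\cite{ka71}. Liu and Han~\cite{lh14} used Brownian motions to treat the multi-user versions of this channel. One of them is the interference channel (IC)
\begin{equation}\label{intro-IC}
Y_i(t)=\sum_{j=1}^m a_{ij}\int_0^t X_j(s)\,ds+B_i(t),\qquad i=1,\dots,m,
\end{equation}
in which sender $i$ has power $P_i$ and a message for receiver $i$. They proved that its capacity region without feedback is
\begin{equation}\label{box}
\{(R_1,\dots,R_m)\in\R_+^m:\ R_i\le a_{ii}^2P_i/2,\ \ i=1,\dots,m\},
\end{equation}
and asked whether feedback enlarges it. Later they showed that it does for some ICs~\cite{lh19}.

The cross gains do not appear in (\ref{box}). Interference does no harm at infinite bandwidth, but the energy that reaches the wrong receivers is wasted, and in a large network this can be nearly all of the received energy. Feedback hands that energy to other senders, who can act as relays. The question addressed in this paper is how much of it can be recovered.

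Throughout, the noises $B_i$ are independent and sender $i$ observes $Y_i$ only. We write
$$
A=(a_{ij}),\qquad G=(g_{ij})=(a_{ij}^2),\qquad \ell=\log_2(8m),
$$
and we denote by $\rho(G)$ the spectral radius of $G$. The channel is \emph{reciprocal} if $A$ is symmetric; the signs and magnitudes of the gains are otherwise arbitrary. Let $\Ctot(P)$ be the feedback sum capacity under the best division of a total power $P$ among the senders, so that $P/\Ctot(P)$ is the minimum energy per nat. Our main result is that, for every reciprocal channel,
\begin{equation}\label{main}
\frac{c}{\ell^4}\,\rho(G)P\ \le\ \Ctot(P)\ \le\ 3\ell\,\rho(G)P,
\end{equation}
where $c>0$ is a universal constant. The upper bound does not need reciprocity.

Thus, for reciprocal channels, the three terms of the elementary inequality
$$
\max_i g_{ii}\ \le\ \rho(G)\ \le\ \max_i\sum_j g_{ij}
$$
describe the sum capacity per unit power under three kinds of feedback. The first corresponds to no feedback, by (\ref{box}). The last corresponds, up to a constant factor, to feeding every output back to every sender (Remark~\ref{rem-global}). The middle one corresponds, up to polylogarithmic factors, to the usual feedback from each receiver to its own sender. The following examples are consequences of our results.

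\begin{exmp}\label{ex-sym}
Consider the symmetric IC with $a_{ii}=1$, $a_{ij}=a$ for $i\ne j$, and power $P$ at each sender. Without feedback each user has capacity $P/2$. With feedback, all users simultaneously achieve $(1+(m-1)a^2)P/2$ up to a factor polylogarithmic in $m$, uniformly in $a$, and no user can exceed this rate.
\end{exmp}

\begin{exmp}\label{ex-flat}
Let $A$ be symmetric with entries $\pm1$ and operator norm at most $3\sqrt m$, for instance a symmetric Hadamard matrix. Then $\Ctot(P)$ is of exact order $mP$, against $P/2$ without feedback.
\end{exmp}

\begin{exmp}\label{ex-star}
Consider a star: $a_{ii}=a_{1i}=a_{i1}=1$ for all $i$, and the other gains vanish. Here $\rho(G)=1+\sqrt{m-1}$, and $\Ctot(P)$ is of exact order $\sqrt m\,P$. If all senders saw all outputs, the order would be $mP$. So no outer bound that remains valid under such global feedback can yield (\ref{main}).
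\end{exmp}

We now describe the earlier work closest to each part of the paper, and what is added here.

\medskip
{\bf Gaussian ICs with feedback.} Kramer~\cite{kr02} constructed linear feedback codes for interference networks. Suh and Tse~\cite{st11} found the two-user capacity region to within two bits, using the path that feedback opens through the other user. Mohajer, Tandon and Poor~\cite{mtp13} approximated the symmetric capacity of the channel in Example~\ref{ex-sym}, for $a^2\notin(1/2,2)$, with a gap depending on $m$. Gastpar \emph{et al.}~\cite{glsw14} treated correlated noises at high signal-to-noise ratio. An additive gap per channel use gives no information at infinite bandwidth, where the number of channel uses per second is unlimited.

In Section~\ref{sec-general}, we determine for arbitrary gains and positive powers exactly when feedback enlarges (\ref{box}). \hfill$\blacksquare$

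\medskip
{\bf Outer bounds.} Dependence balance was introduced by Hekstra and Willems~\cite{hw89}. It was applied to Gaussian networks with feedback by Tandon and Ulukus~\cite{tu11}, and combined with auxiliary receivers for general networks by Gohari and Kramer~\cite{gk20}. Niesen and Diggavi~\cite{nd13} showed that the cut-set bound can be loose by an unbounded factor in two-hop networks with many relays.

In Section~\ref{sec-general}, we also prove an outer bound for arbitrary gains and powers. It starts from a dependence balance inequality of the kind used in~\cite{hw89,gk20}. The new step is to apply it to a random set of users, and to give the auxiliary receiver power gains equal to the sampling probabilities. The averaged inequality then bounds the information of the auxiliary receiver in terms of itself. \hfill$\blacksquare$

\medskip
{\bf Energy efficiency of large networks.} The exact minimum energy per bit is unknown even for a single relay~\cite{emz06,kel24}, so one looks for approximations. Dana and Hassibi~\cite{dh06} obtained a gain of order $\sqrt m$ from $m$ amplifying relays; Example~\ref{ex-star} is a feedback analogue of the networks in~\cite{dh06,nd13}. Haddad and L\'ev\^eque~\cite{hl15} introduced back-and-forth beamforming, in which groups of nodes repeatedly amplify a weak signal, in order to broadcast in a random line-of-sight network.

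In Section~\ref{sec-total}, we prove (\ref{main}). We borrow the repeated amplification of~\cite{hl15}. For a general reciprocal matrix, however, many private messages must share each transmission, and the strongest modes of the channel must not absorb the energy. We achieve this by letting the users simulate a wave equation over the channel. In Section~\ref{sec-equal}, we apply the same scheme to reciprocal channels with equal individual powers. \hfill$\blacksquare$

\medskip
Apart from the criterion for a strict gain, these results are approximations, and we have not optimized the constants or the powers of $\ell$. Their content is that they hold uniformly over the gains.

\section{Sampling and Relative Entropy for Infinite Bandwidth Gaussian ICs}\label{sec-model}

Consider (\ref{intro-IC}) with independent standard Brownian motions $B_i$. A code of duration $T$, rates $(R_1,\dots,R_m)$ and powers $(P_1,\dots,P_m)$ has independent messages $M_j$, uniform on sets of size $\lceil e^{TR_j}\rceil$. Its \emph{encoding functions} are measurable nonanticipative functionals $X_j(s)=X_j(s,M_j,Y_{j,0}^s)$ that satisfy
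\begin{equation}\label{power}
\int_0^T X_j^2(s)\,ds\le P_jT
\end{equation}
for every message and every output path. Its $i$-th \emph{decoding function} estimates $M_i$ from $Y_{i,0}^T$. By (\ref{power}) and Girsanov's theorem, the channel equation has a solution that is unique in law.

A rate tuple is \textbf{achievable} if there are codes for which the probability that some receiver errs tends to $0$ as $T\to\infty$. The \textbf{capacity region} $\mathcal C(P_1,\dots,P_m)$ is the closure of the set of achievable tuples. We denote by $C_\Sigma(P_1,\dots,P_m)$ the largest sum rate in it, and put
$$
\Ctot(P)=\sup\{C_\Sigma(P_1,\dots,P_m):\ P_1+\dots+P_m\le P\}.
$$
Replacing $X_j(s)$ by $\sqrt\lambda X_j(\lambda s)$ multiplies all rates and powers by $\lambda$, by Brownian scaling. Together with time sharing, this shows that the feasible pairs of a rate tuple and a power tuple form a convex cone.

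Divide time into \emph{slots}. In each slot, let sender $j$ send $x_j$ times a fixed smooth pulse of unit energy supported in the slot, and let each receiver integrate this pulse against its output. This gives one use of the sampled channel
\begin{equation}\label{sampled}
x\ \longmapsto\ Ax+z,\qquad z\sim N(0,\Id),
\end{equation}
at energy cost $x_j^2$ to sender $j$. There may be arbitrarily many slots per second.

An \emph{inner scheme} is a feedback strategy on finitely many slots. Sender $i$ starts with a real random variable $\theta_i$, these variables being independent, and receiver $i$ ends with a function $y_i$ of its own outputs.

\begin{lem}\label{lem-inner}
If sender $j$ has expected energy $q_j<\infty$ in an inner scheme, then
$$
\big(I(\theta_1;y_1),\dots,I(\theta_m;y_m)\big)\in\mathcal C(q_1,\dots,q_m).
$$
\end{lem}

\begin{proof}
Run the scheme $1-\eps$ times per second. Draw the codebook of user $i$ with independent entries distributed as $\theta_i$, independently across users. Averaged over the codebooks, the runs are independent and identically distributed. The single-user random coding argument therefore applies at each receiver, and gives vanishing error probability at any rate below $(1-\eps)I(\theta_i;y_i)$. To enforce (\ref{power}), a sender that would exceed its budget falls silent. By the law of large numbers this has vanishing probability. Fix a good choice of codebooks and let $\eps\to0$.
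\end{proof}

For the converses, equip vector processes on $[0,T]$ with the inner product $\langle Z,Z'\rangle=\E\int_0^TZ(t)\cdot Z'(t)\,dt$ and the corresponding norm $\|\cdot\|$. If $N$ is a tuple of messages and $V$ is a process, write $\cE[Z|N,V]$ for the causal estimate $t\mapsto\E[Z(t)|N,V_0^t]$. This operation is an orthogonal projection. We use the following classical consequence of the innovation theorem and Girsanov's theorem; see~\cite{ka71} and Chapter~7 of~\cite{ls01}.

\begin{lem}\label{lem-div}
Let $dV=b\,dt+d\beta$, where $\beta$ is a standard vector Brownian motion in some filtration, $b$ is adapted to this filtration, and $\|b\|<\infty$. Let $N$ be a finitely valued random variable, measurable at time $0$. Then the relative entropy of the law of $(N,V_0^T)$ with respect to the product of the law of $N$ and Wiener measure is
$$
\mathcal D(N,V)=\tfrac12\,\big\|\cE[b|N,V]\big\|^2.
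$$
\end{lem}

\section{Gaussian ICs with Arbitrary Gains}\label{sec-general}

In this section $A$ is any real matrix. Its \emph{interference graph} has an edge $j\to i$ whenever $i\neq j$ and $a_{ij}\ne0$.

\begin{thm}\label{thm-cycle}
Let all $P_j$ be positive. The feedback capacity region is strictly larger than (\ref{box}) if and only if the interference graph contains a directed cycle.
\end{thm}

The next theorem limits the size of the gain. Its first inequality is the usual cut-set bound at a sender.

\begin{thm}\label{thm-outer}
Every $(R_1,\dots,R_m)\in\mathcal C(P_1,\dots,P_m)$ satisfies
\begin{equation}\label{cut}
R_j\le\frac{P_j}{2}\sum_i g_{ij},\qquad j=1,\dots,m,
\end{equation}
and, for all positive weights $x_1,\dots,x_m$,
\begin{equation}\label{balanced}
\sum_iR_i\ \le\ 3\ell\,\sum_{i,j}\frac{x_i}{x_j}\,g_{ij}P_j.
\end{equation}
If the weights take only $r$ distinct values, then $3\ell$ may be replaced by $3r/2$.
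\end{thm}

Both proofs use an auxiliary receiver. Fix a code and numbers $p_1,\dots,p_m\in[0,1]$. Let $\Omega=\{i:p_i=1\}$, and fix a subset $\Omega_0\subseteq\Omega$. Define
$$
U_i=Y_i\quad(i\in\Omega),\qquad dU_i=\sqrt{p_i}\,(AX)_i\,dt+dW_i\quad(i\notin\Omega),
$$
where the $W_i$ are new independent Brownian motions. The process $U=(U_1,\dots,U_m)$ has drift $b$ with $b_i=\sqrt{p_i}(AX)_i$. The auxiliary receiver knows $O=(M_{\Omega_0},U)$. Its estimation errors are
$$
\widetilde X=X-\cE[X|O],\qquad Z=b-\cE[b|O],\qquad\text{so that}\quad Z_i=\sqrt{p_i}\,(A\widetilde X)_i.
$$
For $j\in\Omega_0$ it knows $M_j$ and $Y_j$, and hence $\widetilde X_j=0$.

\begin{lem}\label{lem-key}
With $M=(M_1,\dots,M_m)$, we have
\begin{equation}\label{info}
I(M;U_0^T|M_{\Omega_0})\le\tfrac12\|Z\|^2
\end{equation}
and
\begin{equation}\label{key}
\|Z\|^2\le 3T\sum_{j\notin\Omega_0}\sum_i\frac{p_i}{\max(p_j,1/m)}\,g_{ij}P_j.
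\end{equation}
\end{lem}

\begin{proof}
By the chain rule and Lemma~\ref{lem-div}, the left side of (\ref{info}) is
$$
\mathcal D(M,U)-\mathcal D(O)\le\tfrac12\|b\|^2-\tfrac12\|\cE[b|O]\|^2=\tfrac12\|Z\|^2.
$$
We prove (\ref{key}) in three steps.

\emph{Dependence balance.} Put $V_j=(M_j,Y_j)$ for $j\notin\Omega$, and $V_j=M_j$ for $j\in\Omega\setminus\Omega_0$. In both cases $X_j$ is a causal function of $(O,V_j)$. Let
$$
Z^j=\cE[Z|O,V_j],\qquad j\notin\Omega_0.
$$
Let $Q_j$ be the product of the law of $M_j$ and Wiener measure if $j\notin\Omega$, and the law of $M_j$ otherwise. Take a set $S$ disjoint from $\Omega_0$. Since the messages are independent, $\mathcal D(O,V_S)-\mathcal D(O)$ is the conditional relative entropy of $V_S$ given $O$ with respect to $\prod_{j\in S}Q_j$. Relative entropy with respect to a product measure is superadditive, so
\begin{equation}\label{super}
\sum_{j\in S}\big(\mathcal D(O,V_j)-\mathcal D(O)\big)\le\mathcal D(O,V_S)-\mathcal D(O).
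\end{equation}
The coordinates of $U$ and the outputs $Y_j$, $j\notin\Omega$, are driven by independent Brownian motions. Lemma~\ref{lem-div} and the Pythagorean theorem therefore give
\begin{align*}
2\big(\mathcal D(O,V_j)-\mathcal D(O)\big)&\ge\|Z^j\|^2+\mathbf 1_{\{j\notin\Omega\}}\big\|\cE[(AX)_j|O]\big\|^2,\\
2\big(\mathcal D(O,V_S)-\mathcal D(O)\big)&\le\|Z\|^2+\sum_{j\in S\setminus\Omega}\|(AX)_j\|^2.
\end{align*}
Substituting into (\ref{super}), we obtain
\begin{equation}\label{DB}
\sum_{j\in S}\|Z^j\|^2\le\|Z\|^2+\sum_{j\in S\setminus\Omega}\|(A\widetilde X)_j\|^2.
\end{equation}

\emph{Sampling the users.} Average (\ref{DB}) over a random set $S$ that contains each $j\notin\Omega_0$ with probability $p_j$. The last sum has mean at most $\sum_jp_j\|(A\widetilde X)_j\|^2$, which is exactly $\|Z\|^2$. Hence $\sum_{j\notin\Omega_0}p_j\|Z^j\|^2\le2\|Z\|^2$. Put $\bar p_j=\max(p_j,1/m)$. Since $\|Z^j\|\le\|Z\|$, it follows that
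\begin{equation}\label{selfbound}
\sum_{j\notin\Omega_0}\bar p_j\|Z^j\|^2\le3\|Z\|^2.
\end{equation}

\emph{The power constraints.} Write $b=\sum_j\alpha^jX_j$, where $\alpha^j\in\R^m$ has coordinates $\sqrt{p_i}\,a_{ij}$. The process $Z$ is orthogonal to every causal function of $O$, and $X_j$ is a causal function of $(O,V_j)$. Therefore
$$
\|Z\|^2=\langle Z,b\rangle=\sum_{j\notin\Omega_0}\langle Z^j,\alpha^jX_j\rangle
\le\Big(\sum_{j\notin\Omega_0}\bar p_j\|Z^j\|^2\Big)^{1/2}\Big(\sum_{j\notin\Omega_0}\frac{|\alpha^j|^2P_jT}{\bar p_j}\Big)^{1/2}.
$$
Now (\ref{key}) follows from (\ref{selfbound}) and $|\alpha^j|^2=\sum_ip_ig_{ij}$.
\end{proof}

The messages of the users in $\Omega\setminus\Omega_0$ can be decoded from $U$. By Fano's inequality and (\ref{info}), every sequence of codes with vanishing error probability thus satisfies
\begin{equation}\label{fano}
\sum_{i\in\Omega\setminus\Omega_0}R_i\le\liminf_{T\to\infty}\frac{\|Z\|^2}{2T}.
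\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-outer}]
Take all $p_i=1$, and let $\Omega_0$ consist of all users but $j$. Then $Z_i=a_{ij}\widetilde X_j$, and (\ref{fano}) gives (\ref{cut}).

Next, let $\lambda$ be one of the values of the weights, and choose
$$
p_i=\min(x_i/\lambda,1),\qquad \Omega_0=\{i:x_i>\lambda\}.
$$
Then $\Omega\setminus\Omega_0=\{i:x_i=\lambda\}$, and (\ref{key}) and (\ref{fano}) yield
\begin{equation}\label{level}
\sum_{i:\,x_i=\lambda}R_i\le\frac32\sum_{j:\,x_j\le\lambda}\ \sum_i\frac{x_i}{x_j}\,g_{ij}P_j\,\min\Big(1,\frac{mx_j}{\lambda}\Big).
\end{equation}
Summing over $r$ values of $\lambda$ proves the last assertion of the theorem.

In general, first round each weight down to a power of $2$. This increases each ratio $x_i/x_j$ by a factor of at most $2$. When (\ref{level}) is summed over $\lambda$, the minima attached to a given $j$ add up to at most
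$$
\sum_{k\ge0}\min(1,m2^{-k})\le\log_2m+3=\ell.
$$
This proves (\ref{balanced}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cycle}]
\textbf{The converse part.} If there is no directed cycle, number the users so that $a_{ij}=0$ whenever $j>i$. Fix $k$. Let $p_i=1$ for $i\le k$ and $p_i=0$ for $i>k$, and let $\Omega_0=\{1,\dots,k-1\}$. The only coordinate of $Z$ that can be nonzero is $Z_k=a_{kk}\widetilde X_k$. So (\ref{fano}) gives $R_k\le a_{kk}^2P_k/2$.

\textbf{The achievability part.} Let $1\to2\to\dots\to k\to1$ be a cycle. We relay along it by amplify-and-forward, in the spirit of~\cite{emz06,st11}. In the first slot, sender $1$ sends $\theta_1\sim N(0,\eps)$. In slot $j$, for $2\le j\le k$, sender $j$ alone transmits, and it sends what its receiver observed in slot $j-1$.

From the first and last slots, receiver $1$ has two observations of $\theta_1$ in independent Gaussian noises. They carry
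$$
\tfrac12\log\big(1+(a_{11}^2+\gamma)\eps\big)
$$
nats, where $\gamma>0$ does not depend on $\eps$. For small $\eps$ this exceeds $a_{11}^2\eps/2$, which is what the same energy of sender $1$ yields without feedback. Run this scheme at a positive frequency small enough for all the power constraints, and spend the remaining power of sender $1$ without feedback. By Lemma~\ref{lem-inner} and the cone property, some $R_1>a_{11}^2P_1/2$ is achievable.
\end{proof}

\section{Reciprocal Gaussian ICs with a Total Power Constraint}\label{sec-total}

\begin{thm}\label{thm-main}
There is a universal constant $c>0$ such that, for every $m$ and every symmetric $A$,
$$
\frac{c}{\ell^4}\,\rho(G)P\le \Ctot(P)\le3\ell\,\rho(G)P.
$$
The upper bound holds for every real matrix $A$.
\end{thm}

We need three lemmas, in all of which $A$ is symmetric. For the first two, fix disjoint nonempty sets of users $I$ and $J$, and a number $\eta\in(0,1]$. The users in $I$ will carry messages, those in $J$ will relay, and $\eta$ will divide the energy between the two sets. Put
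$$
n=|I|,\qquad K=(a_{ji})_{j\in J,\,i\in I},\qquad \Lambda=(K^{\mathsf T}K)^{1/2}.
$$
The channel from $I$ to $J$ is $K$, and by reciprocity the channel from $J$ to $I$ is $K^{\mathsf T}$. Let $\sigma_1\ge\dots\ge\sigma_n\geq 0$ be the eigenvalues of $\Lambda$.

We first describe one \emph{round}, which depends on a parameter $\tau>0$. Each sender $i\in I$ enters the round holding a number $y_i$, where $y=(y_i)$ is independent of the noise in the round. Sender $i\in I$ keeps a state $u_i$, initially $y_i$, and sender $j\in J$ keeps a state $v_j$, initially $0$. Let $\delta$ be a small step with $\tau/\delta$ an integer. The following two slots of (\ref{sampled}) are repeated $\tau/\delta$ times, and the states are updated after each pair.
\begin{itemize}
\item The senders in $I$ send $\sqrt{\delta\tau/\eta}\;u$. Each $j\in J$ adds $\sqrt{\delta\eta/\tau}$ times its output to $v_j$.
\item The senders in $J$ send $\sqrt{\delta\tau}\;v$. Each $i\in I$ subtracts $\sqrt{\delta/\tau}$ times its output from $u_i$.
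\end{itemize}
All other senders are silent. Let $u(t)$ and $v(t)$ be the states after $\lfloor t/\delta\rfloor$ repetitions. The result of the round is
\begin{equation}\label{output}
y'=2\int_0^\tau\big(u(0)-u(t)\big)\,\frac{2(\tau-t)}{\tau^2}\,dt.
\end{equation}
Note that $y_i'$ depends only on the increments of $u_i$. It is thus a linear function of the outputs of receiver $i$, and both sender $i$ and receiver $i$ know it.

\begin{lem}\label{lem-round}
Let $h(\sigma)=1-2(1-\cos\sigma\tau)/(\sigma\tau)^2$, with $h(0)=0$, and let $H=h(\Lambda)$. In the limit $\delta\to0$, a round has the following properties.
\begin{itemize}
\item[(a)] $y'=2Hy+\xi$, where $\xi$ is centered Gaussian, independent of $y$, and $\Cov\xi\preceq4\,\Id$.
\item[(b)] The total expected energy of the senders in $I$ is at most $\tau^2(\E|y|^2+n)/\eta$.
\item[(c)] The expected energy of sender $j\in J$ is at most $\tau^2(\eta+e_j)$, where $e_j\ge0$ and $\sum_je_j\le\E|y|^2+n$.
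\end{itemize}
Here the limit refers to the matrix multiplying $y$, the noise covariance and the expected energies.
\end{lem}

\begin{proof}
The recursion is the Euler scheme for the linear equation
$$
du=-K^{\mathsf T}v\,dt+\tau^{-1/2}dW_I,\qquad dv=Ku\,dt+(\eta/\tau)^{1/2}dW_J,
$$
where $W_I$ and $W_J$ are independent standard Brownian motions. Let $\Xi$ be its drift matrix. Since $(\Id+\delta\Xi)^{\lfloor t/\delta\rfloor}\to e^{t\Xi}$ uniformly on $[0,\tau]$, all the quantities in the lemma converge to those of this equation. Its solution is
$$
(u(t),v(t))=e^{t\Xi}(y,0)+N_I(t)+N_J(t),
$$
where $N_I$ and $N_J$ are the contributions of $W_I$ and $W_J$. The three terms are independent, and the last two are centered. The matrix $\Xi$ is skew-symmetric, so $e^{t\Xi}$ is orthogonal. Hence, for $t\le\tau$,
\begin{equation}\label{noise}
\Cov(N_I(t)+N_J(t))\preceq\Id,\qquad \Cov N_J(t)\preceq\eta\,\Id,\qquad \E|N_I(t)|^2\le n.
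\end{equation}

Without noise, $u''=-\Lambda^2u$ and $u'(0)=0$, so the $u$-component of $e^{t\Xi}(y,0)$ is $\cos(t\Lambda)y$. The weight in (\ref{output}) is a probability density on $[0,\tau]$, and
$$
\int_0^\tau\cos(\sigma t)\,\frac{2(\tau-t)}{\tau^2}\,dt=1-h(\sigma).
$$
Together with the first bound in (\ref{noise}) and Jensen's inequality, this proves (a).

The senders in $I$ spend $(\tau/\eta)\int_0^\tau\E|u(t)|^2dt$, and $\E|u(t)|^2\le\E|y|^2+n$ by the first bound in (\ref{noise}). This proves (b).

Sender $j\in J$ spends $\tau\int_0^\tau\E v_j(t)^2dt$. The term $N_J$ contributes at most $\eta$ to $\E v_j(t)^2$. The contributions of the other two terms, summed over $j$, are at most $\E|y|^2+n$. This proves (c).
\end{proof}

\begin{rem}
We have
\begin{equation}\label{hbounds}
0\le h(\sigma)\le1,\qquad h(\sigma)\ge1-\frac{4}{(\sigma\tau)^2}.
\end{equation}
So a round nearly doubles all the modes with $\sigma\gg1/\tau$, however strong they are, and it suppresses those with $\sigma\ll1/\tau$. Plain amplify-and-forward would apply a multiple of $K^{\mathsf T}K$, whose powers are dominated by the strongest mode. Obtaining a function of a matrix by averaging its evolution over time is a familiar device in quantum algorithms; see, e.g.,~\cite{cks17}. It is available here because the energy of a round stays bounded as the number of slots tends to infinity.
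\end{rem}

We say that a power tuple $(q_1,\dots,q_m)$ is \emph{of type $(I,J,\eta)$} if
\begin{equation}\label{type}
q_j\le f_j/\eta+e_j+\eta\mathbf 1_{\{j\in J\}},\qquad j=1,\dots,m,
\end{equation}
where $f\ge0$ is supported on $I$, $e\ge0$ is supported on $J$, and each of $f$ and $e$ has sum at most $|I|$. This definition also makes sense when $I$ and $J$ overlap.

\begin{lem}\label{lem-block}
There is a universal $c_1>0$ with the following property. Let $1\le k\le n$ and $L_0=\lceil\log_4(2n/k)\rceil$. For some power tuple of type $(I,J,\eta)$, the capacity region contains a rate tuple supported on $I$ whose sum is at least
$$
c_1\,k\sigma_k^2/L_0^2.
$$
\end{lem}

\begin{proof}
Assume $\sigma_k>0$. We compute in the limit $\delta\to0$ and return to positive $\delta$ at the end.

\emph{Choice of parameters.} Take $\tau^2=8L_0/\sigma_k^2$. By (\ref{hbounds}), $0\preceq H\preceq\Id$, and $H$ has at least $k$ eigenvalues that are at least $1-1/(2L_0)$. Thus $\tr H^l\ge k/2$ for $l\le L_0$, and in particular $\tr(4H)^{L_0}\ge n$. Let $L\le L_0$ be the least positive integer with $\tr(4H)^L\ge n$. Put
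$$
\Gamma=4^L,\qquad w_i=(H^L)_{ii}\in[0,1],\qquad w=\sum_{i\in I}w_i.
$$
Then
\begin{equation}\label{choice}
w\ge k/2,\qquad \Gamma w\ge n,\qquad \tr(4H)^l\le n\quad(0\le l<L).
\end{equation}

\emph{Encoding.} Independently for each $i\in I$, let $\theta_i$ be drawn from $N(0,1/w_i)$ with probability $w_i$, and be $0$ otherwise. Thus $\E\theta_i=0$ and $\E\theta_i^2\le1$. Start from $y^{(0)}=\theta$ and perform $L$ rounds. By Lemma~\ref{lem-round}(a),
$$
y^{(l)}=(2H)^l\theta+\xi^{(l)},\qquad \Cov\xi^{(l)}\preceq4\sum_{r=0}^{l-1}(4H^2)^r,
$$
with $\xi^{(l)}$ centered and independent of $\theta$. For a number $x\in[0,1/3]$, the sum $\sum_{r<l}(4x^2)^r$ is at most $2$. For $x\in[1/3,1]$, it is at most $\sum_{r<l}(4x)^r\le3(4x)^l$. Therefore
\begin{equation}\label{cov}
\Cov\xi^{(l)}\preceq8\,\Id+12(4H)^l.
\end{equation}

\emph{Energy.} By (\ref{choice}), (\ref{cov}) and $H^{2l}\preceq H^l$, we have $\E|y^{(l)}|^2\le21n$ for $l<L$. Apply Lemma~\ref{lem-round}(b),(c) to each of the $L$ rounds. The expected energies are at most
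\begin{equation}\label{energy}
22L\tau^2\le176L_0^2/\sigma_k^2
\end{equation}
times a tuple of type $(I,J,\eta)$.

\emph{Information.} Receiver $i$ knows
$$
y_i^{(L)}=2^Lw_i\theta_i+\zeta_i,
$$
where $\zeta_i$ collects the noise and the symbols of the other users. It is independent of $\theta_i$, and its variance is at most
$$
\Gamma(H^{2L})_{ii}+8+12\Gamma w_i\le8+13\Gamma w_i.
$$
The indicator of $\{\theta_i\ne0\}$ is a function of $\theta_i$, so conditioning on it does not increase $I(\theta_i;y_i^{(L)})$. On that event the signal is Gaussian with variance $\Gamma w_i$. For a Gaussian input, Gaussian noise is the worst independent additive noise of a given variance. Hence
\begin{equation}\label{rate}
I(\theta_i;y_i^{(L)})\ge\frac{w_i}{2}\log\Big(1+\frac{\Gamma w_i}{8+13\Gamma w_i}\Big).
\end{equation}
By (\ref{choice}), the users with $\Gamma w_i<1/2$ contribute at most $n/(2\Gamma)\le w/2$ to $w$. The others contribute at least $k/4$, and for them the fraction inside the logarithm is at least $1/29$. So
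\begin{equation}\label{sumrate}
\sum_{i\in I}I(\theta_i;y_i^{(L)})\ge\frac k8\log\frac{30}{29}>\frac{k}{240}.
\end{equation}

\emph{Conclusion.} Keep $\tau$, $L$ and the law of $\theta$ fixed. The coefficients, variances and energies used above converge as $\delta\to0$. So for some $\delta>0$ we have an inner scheme with total information at least $k/240$, for which (\ref{energy}) holds with $180$ in place of $176$. Lemma~\ref{lem-inner} and the cone property give the result with $c_1=1/(240\cdot180)$.
\end{proof}

For arbitrary sets of users, put $F(I,J)=\sum_{i\in I,\,j\in J}g_{ij}$.

\begin{lem}\label{lem-sets}
There is a universal $c_2>0$ with the following property. Let $I$ and $J$ be nonempty sets of users, not necessarily disjoint, and let $\eta\in(0,1]$. For some power tuple of type $(I,J,\eta)$, the capacity region contains a rate tuple supported on $I$ whose sum is at least $c_2F(I,J)/\ell^3$.
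\end{lem}

\begin{proof}
Suppose that the diagonal terms make up at least half of $F(I,J)$. Give unit power to each user in $I$. Then (\ref{box}) gives sum rate at least $F(I,J)/4$.

Otherwise, let $S$ be a uniformly random set of users, and put $I'=I\cap S$ and $J'=J\setminus S$. Each off-diagonal term of $F(I,J)$ appears in $F(I',J')$ with probability $1/4$. So we can fix disjoint nonempty $I'\subseteq I$ and $J'\subseteq J$ with $F(I',J')\ge F(I,J)/8$. For the corresponding matrix $K$,
$$
F(I',J')=\sum_k\sigma_k^2\le\Big(\max_kk\sigma_k^2\Big)\sum_{k=1}^m\frac1k\le\ell\max_kk\sigma_k^2.
$$
Apply Lemma~\ref{lem-block} to $I'$, $J'$ and a maximizing $k$. We have $L_0\le\ell$, and a tuple of type $(I',J',\eta)$ is also of type $(I,J,\eta)$. The lemma follows with $c_2=c_1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{The converse part.} Let $A$ be arbitrary and $\lambda>\rho(G)$. The vector $x=\sum_{k\ge0}(G^{\mathsf T}/\lambda)^k\mathbf 1$ is positive and satisfies $\sum_ix_ig_{ij}\le\lambda x_j$ for every $j$. With these weights, (\ref{balanced}) gives $\sum_iR_i\le3\ell\lambda\sum_jP_j$. Let $\lambda$ decrease to $\rho(G)$.

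\textbf{The achievability part.} Let
$$
\Phi=\max_{I,J\neq\emptyset}\frac{F(I,J)}{\sqrt{|I||J|}}.
$$
Since $G$ is symmetric, the maximum is attained by a pair with $|I|\le|J|$. Take $\eta=\sqrt{|I|/|J|}$. A tuple of type $(I,J,\eta)$ has total power at most
$$
|I|/\eta+|I|+\eta|J|\le3\sqrt{|I||J|}.
$$
By Lemma~\ref{lem-sets} and scaling, $\Ctot(P)\ge c_2\Phi P/(3\ell^3)$.

It remains to show that $\rho(G)\le\ell\Phi$. This is a standard level set argument (cf.~\cite{bn04}). Let $x\ge0$ be a unit eigenvector of $G$ for $\rho(G)$. Number the users so that $x_1\ge\dots\ge x_m$, and put $x_{m+1}=0$. Then $x=\sum_k(x_k-x_{k+1})\mathbf 1_{\{1,\dots,k\}}$, and so
\begin{align*}
\rho(G)=x^{\mathsf T}Gx&\le\Phi\Big(\sum_k(x_k-x_{k+1})\sqrt k\Big)^2\\
&=\Phi\Big(\sum_kx_k\big(\sqrt k-\sqrt{k-1}\big)\Big)^2\le\Phi\sum_{k=1}^m\frac1k\le\ell\Phi.
\end{align*}
The theorem follows with $c=c_2/3$.
\end{proof}

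\begin{rem}
In Examples~\ref{ex-flat} and~\ref{ex-star} the logarithms disappear. Let $m\ge2$.

For Example~\ref{ex-flat}, take disjoint $I$ and $J$ of size $n=\lfloor m/2\rfloor$, and $\eta=1$. Then $\sum_k\sigma_k^2=n^2$ and $\sigma_1^2\le9m\le27n$, so at least $n/54$ of the $\sigma_k^2$ are at least $n/2$. Lemma~\ref{lem-block} gives a sum rate of order $n^2$ with total power at most $3n$. The matching upper bound is (\ref{cut}).

For Example~\ref{ex-star}, take $I=\{1\}$, $J=\{2,\dots,m\}$ and $\eta=(m-1)^{-1/2}$. Lemma~\ref{lem-block} gives rate $c_1(m-1)$ with total power at most $3\sqrt{m-1}$. The positive eigenvector of $G$ takes at most two values, so Theorem~\ref{thm-outer} gives $\Ctot(P)\le3\rho(G)P$.
\end{rem}

\begin{rem}\label{rem-global}
Let $A$ be symmetric, let row $i$ of $G$ have the largest sum $\Delta>0$, and suppose that every sender sees every output. The proof of (\ref{cut}) still applies, so the sum rate is at most $\Delta P/2$. The rate $\Delta P/4$ is achievable. For half of the time, sender $i$ transmits with power $P$, and all senders decode its message from $\sum_ja_{ji}Y_j$. For the other half, they send a common codeword of power $P$ along the unit vector $(a_{ij})_j/\sqrt\Delta$. Both hops have power gain $\Delta$.
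\end{rem}

\begin{rem}\label{rem-cycle}
The lower bound in Theorem~\ref{thm-main} fails for some nonreciprocal channels. Let $A$ be the adjacency matrix of the directed cycle $1\to2\to\dots\to m\to1$, so that $\rho(G)=1$. From $(Y_1,B_2,\dots,B_m)$ one can recover $M_1$, $X_1$, $Y_2$, $M_2$, and so on in turn. By Lemma~\ref{lem-div} and Fano's inequality, $\sum_iR_i\le P_m/2$. By symmetry the same holds for every sender, and hence $\Ctot(P)\le P/(2m)$.
\end{rem}

\section{Reciprocal Gaussian ICs with Equal Powers}\label{sec-equal}

We now give every sender the same power $P$. Without feedback, the sum capacity is $\sum_ig_{ii}P/2$. The following theorem says that with feedback, all the received power counts, up to polylogarithmic factors.

\begin{thm}\label{thm-equal}
There is a universal constant $c>0$ such that the following hold for every $m$ and every symmetric $A$.
\begin{itemize}
\item[(a)] The sum capacity satisfies
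$$
\frac{cP}{\ell^4}\sum_{i,j}g_{ij}\ \le\ C_\Sigma(P,\dots,P)\ \le\ \frac P2\sum_{i,j}g_{ij}.
$$
\item[(b)] If all row sums of $G$ lie in $[d,\kappa d]$, where $d>0$ and $\kappa\ge1$, then
$$
\Big[0,\frac{c\,dP}{\kappa\,\ell^6}\Big]^m\ \subseteq\ \mathcal C(P,\dots,P)\ \subseteq\ \Big[0,\frac{\kappa dP}{2}\Big]^m.
$$
\end{itemize}
\end{thm}

Example~\ref{ex-sym} is a case of (b) with $\kappa=1$.

\begin{proof}
\textbf{The converse part.} Both upper bounds follow from (\ref{cut}).

\textbf{The achievability part.} We may assume $P=1$ and $A\ne0$. The scheme of Section~\ref{sec-total} can load the senders unevenly, so we mix several versions of it. For each pair $(I,J)$, let $R^{IJ}$ and $q^{IJ}$ be the rate and power tuples given by Lemma~\ref{lem-sets} with $\eta=1$. By the cone property,
\begin{equation}\label{mix}
\sum_{I,J}\lambda_{IJ}R^{IJ}\in\mathcal C(1,\dots,1)\quad\text{whenever}\quad\lambda_{IJ}\ge0,\quad\sum_{I,J}\lambda_{IJ}q^{IJ}\le\mathbf 1.
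\end{equation}
By (\ref{type}), for any vector of prices $\pi\ge0$,
\begin{equation}\label{cost}
\pi\cdot q^{IJ}\le|I|\max_{i\in I}\pi_i+|I|\max_{j\in J}\pi_j+\sum_{j\in J}\pi_j.
\end{equation}

\emph{Proof of (a).} By linear programming duality, the largest sum rate in (\ref{mix}) is the least value of $\gamma=\sum_j\pi_j$ over all $\pi\ge0$ such that
\begin{equation}\label{duala}
\pi\cdot q^{IJ}\ge\mathbf 1\cdot R^{IJ}\quad\text{for all }I,J.
\end{equation}
Take an optimal $\pi$. Since $A\neq0$, we have $\gamma>0$. Increase each price by $\gamma/m$, and round it up to a number of the form $2^r\gamma/m$ with $r$ an integer. The new prices still satisfy (\ref{duala}), take at most $\ell$ values, and have sum at most $4\gamma$.

For each of these values, let $I$ be the set of users with that price, and $J$ the set of users whose price is at most that value. Each term on the right side of (\ref{cost}) is at most $4\gamma$. So $c_2F(I,J)/\ell^3\le12\gamma$. Since $G$ is symmetric, the numbers $F(I,J)$ so obtained add up to at least $\frac12\sum_{i,j}g_{ij}$. Hence
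$$
\gamma\ge\frac{c_2}{24\ell^4}\sum_{i,j}g_{ij}.
$$

\emph{Proof of (b).} By duality again, the largest rate that (\ref{mix}) gives to all users simultaneously is the least value of $\gamma=\sum_j\pi_j$ over all $\pi\ge0$ and all probability vectors $\mu$ such that
\begin{equation}\label{dualb}
\pi\cdot q^{IJ}\ge\mu\cdot R^{IJ}\quad\text{for all }I,J.
\end{equation}
Take an optimal pair. Choosing $I=\{i\}$ with $\mu_i>0$ and $J=\{1,\dots,m\}$ shows that $\gamma>0$. Increase $\pi_j$ by $\gamma\mu_j+\gamma/m$ and round up as before. The new prices still satisfy (\ref{dualb}), take at most $\ell$ values, and have sum at most $6\gamma$.

The users with $\mu_i<\pi_i/(12\gamma)$ have $\mu$-mass at most $1/2$. Among the others there is thus a set $I$ with a common price and $\mu(I)\ge1/(2\ell)$. On $I$ we have $\pi_i/(12\gamma)\le\mu_i\le\pi_i/\gamma$, and therefore
$$
\min_{i\in I}\mu_i\ge\frac{\mu(I)}{12|I|}\ge\frac1{24\ell|I|}.
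$$
The row sums of $G$ are at least $d$, so some set $J$ with a common price has $F(I,J)\ge d|I|/\ell$. The column sums are at most $\kappa d$, so $F(I,J)\le\kappa d|J|$, and hence $|I|\le\kappa\ell|J|$. Now (\ref{cost}) and (\ref{dualb}) give
$$
6\gamma(2+\kappa\ell)\ \ge\ \mu\cdot R^{IJ}\ \ge\ \frac{1}{24\ell|I|}\cdot\frac{c_2\,d|I|}{\ell^4}.
$$
Since $\kappa\ell\ge3$, this yields $\gamma\ge c_2d/(240\kappa\ell^6)$.
\end{proof}

\section{Conclusions and Future Work}

For infinite bandwidth Gaussian ICs with independent noises and positive powers, feedback from each receiver to its own sender enlarges the capacity region exactly when the interference graph has a directed cycle. For reciprocal gains we have also found the size of the gain in sum capacity, up to factors polylogarithmic in the number of users. Under a total power constraint it is governed by the spectral radius of the matrix of squared gains. Under equal individual constraints it is governed by the sum of the entries of that matrix.

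The two sides of Theorem~\ref{thm-main} differ by a factor of order $\log^5m$, and we do not know how much of this is necessary. The channel with all gains equal to $1$ is a natural test case. There our scheme spends a logarithmic number of rounds on amplification, while our outer bounds charge nothing for these rounds.

Reciprocal channels with arbitrary individual powers remain open, as do nonreciprocal channels. Theorem~\ref{thm-outer} applies to both, but Remark~\ref{rem-cycle} shows that the spectral radius alone cannot be the answer for the latter. It would be interesting to know whether the linear gain of Example~\ref{ex-flat} persists when all the entries of $A$ are independent random signs.

\end{document}
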